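# Minimizing Regret When You Can Only Encourage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *instrument-armed bandit* of Kallus (2018), pulling an arm only encourages a treatment, and regret is counted on the units who comply. The known regret bounds require tuning to the smallest gap and to the strength of the instruments, and a guarantee without this knowledge was left open. We give an anytime algorithm that needs neither quantity, and we prove nearly matching lower bounds. When the best treatment is unique, the regret is logarithmic, with an explicit constant that is optimal up to a universal factor. The same algorithm attains the minimax regret of every invertible compliance matrix, up to logarithms and an additive burn-in. That rate is $\sqrt T$ for one special family of matrices and $T^{2/3}$ for all others. With $m\ge3$ arms and instrument strength at least $\sigma\in(0,1/2]$, the minimax regret is $\widetilde\Theta(\min\{T,(m/\sigma^2)^{1/3}T^{2/3}\})$. The algorithm designs each experiment against the previous estimate of the first stage, as Zhao, Jun, Fiez and Jain (2024) proposed for pure exploration, and uses a new instrumental variable estimator.

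## 1 Introduction

This paper studies how to run an adaptive trial with little regret when participants may ignore their assignment. A clinic can offer a therapy and a platform can promote a plan, but the participant decides what to take. That decision may depend on hidden traits that also affect the outcome, so comparing participants by the treatment they took is biased. Comparing them by the offer answers a different question, since the best offer need not be an offer of the best treatment.

Kallus [1] modelled this situation as the instrument-armed bandit (IAB) and proposed *compliers' regret* as the objective. He showed that standard bandit algorithms can incur linear compliers' regret, and he gave two algorithms with logarithmic regret based on two-stage least squares (2SLS). Both set their exploration rate from the smallest gap and the smallest singular value of the compliance matrix. His third algorithm estimates these quantities but has no guarantee. To our knowledge the optimal regret, instance-dependent or worst-case, has also remained unknown.

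Our starting point is an idea of Zhao, Jun, Fiez and Jain [2], who study best-arm identification and do not consider regret. They treat the choice of encouragements as an experimental design for the 2SLS variance. The design depends on the unknown first stage, so they compute it from the previous phase's estimate and double the sample until an observable width is small.

Regret raises two further difficulties. The informative encouragements may be the costly ones. Also, the confidence interval of [2] loses a factor polynomial in the number of arms, which would carry over to the regret.

**Contributions.** We give one algorithm that is told only the number of arms and the noise scale.

- Its regret is at most $(70c^*+o(1))\log T$ when the best treatment is unique, where $c^*$ is the value of an explicit design problem (Theorem 6). We prove a lower bound of $(c^*/5)\log T$ for binary outcomes with means near $1/2$, and we show that uniqueness cannot be dropped (Theorem 4).
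- Its worst-case regret is $\widetilde O(\sqrt{\rho T}+\kappa^{1/3}T^{2/3})$ plus a burn-in, where $\rho$ and $\kappa$ are design values of the compliance matrix. Both terms are necessary even if that matrix is known (Theorem 3).
- Its estimator matches the width available with a known first stage, up to logarithms (Theorem 2). This holds even with far too few pulls to learn the rows of the compliance matrix.

**Related Works.** Appendix A discusses earlier results and credits the techniques we borrow.

### 1.1 General Problem Formulation

There are $m\ge2$ arms. A unit consists of a compliance type $\chi:[m]\to[m]$ and potential outcomes $Y(1),\dots,Y(m)$. Units arrive i.i.d. and are hidden. In round $t$ the learner chooses $Z_t$, then observes the treatment $X_t=\chi_t(Z_t)$ and the outcome $Y_t=Y_t(X_t)$. Write
$$\mu_x=\mathbb E\,Y(x),\qquad \Delta_x=\max_y\mu_y-\mu_x,\qquad P_{zx}=\mathbb P(\chi(z)=x),\qquad p=\mathbb P(\chi=\mathrm{id}).$$
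We call $P$ the compliance matrix. The share of compliers satisfies $p\le\bar p:=\min_zP_{zz}$. As in [1], $P$ is invertible unless stated otherwise, and effects are homogeneous.

**Assumption 1 (Homogeneity).** $\mathbb E[Y(x)-Y(y)\mid\chi]=\mu_x-\mu_y$ for all $x,y$.

Under this assumption $\mathbb E[Y(x)\mid\chi]-\mu_x$ does not depend on $x$. Hence the residual $\varepsilon_t=Y_t-\mu_{X_t}$ has mean zero given $Z_t$. It need not have mean zero given $X_t$.

**Assumption 2.** Given $Z_t$, the residual $\varepsilon_t$ is 1-sub-Gaussian.

This holds for outcomes in $[0,1]$. It also covers the condition $\mathbb Ee^{\lambda(Y(x)-\mu_x)}\le e^{\psi\lambda^2}$ of [1]. That condition gives $\mathbb Ee^{\varepsilon_t^2/(8\psi)}\le2m$, so it suffices to divide the outcomes by a constant multiple of $\sqrt{\psi\log m}$.

**Goal.** Let $x^*$ be a best treatment. The expected compliers' regret is
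$$\mathbb E\sum_{t\le T}\mathbf 1\{\chi_t=\mathrm{id}\}\,(Y_t(x^*)-Y_t)=p\,R_T,\qquad R_T:=\mathbb E\sum_{t\le T}\Delta_{Z_t}.$$
We therefore state most bounds for $R_T$.

**Definition 1.** An algorithm is *consistent* if $R_T=o(T^\gamma)$ for every $\gamma>0$ on every instance with binary outcomes, $p>0$ and a unique best treatment.

### 1.2 A Motivating Example

Take $m=3$. A unit offered treatment 1 takes treatment 3 with probability $\nu\in(0,1/2]$, and all other offers are accepted. Suppose treatments 1 and 2 are nearly tied and treatment 3 is poor.

Arm 1 reveals $(1-\nu)\mu_1+\nu\mu_3$, so separating the two leaders requires a precise estimate of $\mu_3$. The units who switch to treatment 3 cannot supply it, because they selected themselves. The learner must keep offering a treatment that it knows is poor. Our results show that the minimax regret here is $\widetilde\Theta(\sqrt T+(\nu T)^{2/3})$, so any fixed $\nu>0$ changes the exponent.

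**Notation.** The basis vectors $e_x$ are rows. Let $M=P^{-1}$, with rows $M_x$, and let $\alpha^{xy}=M_x-M_y$. For a row $u\in\mathbb C^m$ and an allocation $n\in[0,\infty)^m$, put
$$\|u\|_n^2=\sum_z|u_z|^2/n_z,\qquad \omega(n)=\max_x\|M_x\|_n,\qquad D(n)=\max_{x,y}\|\alpha^{xy}\|_n,$$
with $0/0=0$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. Let $a=\max_x\|M_x\|_2\le1/\sigma_{\min}(P)$ and $\rho_0=ma^2$. Let $\Delta_{\min}$ be the smallest positive gap and $\bar\Delta=\max\{1,\max_x\Delta_x\}$. The letters $c,C$ denote positive universal constants.

## 2 Estimators and Inference

### 2.1 Estimators

A *batch* with allocation $n$ pulls each arm $z$ exactly $\lceil n_z\rceil$ times. It yields the empirical compliance matrix $\hat P$ and the vector $\hat b$ of mean outcomes by arm. These satisfy $\hat b=\hat P\mu+\hat\varepsilon$, where $\hat\varepsilon$ collects the mean residuals.

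With known $P$ and bounded outcomes, $M\hat b$ estimates $\mu_x-\mu_y$ with error of order $\|\alpha^{xy}\|_n$. The two-sample estimator of [2] replaces $M$ by an independent estimate. Its confidence interval has an extra factor of order $\|\mu\|_2\sqrt m$. We remove this factor in two steps.

**Random phases.** In the first sample we use Poisson sample sizes and give each observation an independent weight $\zeta=2e^{i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[0,2\pi)$. Then
$$\mathbb E\zeta=1,\qquad \mathbb E\zeta^k=0\quad(k\ge2).\tag{1}$$
As a result, every polynomial in the weighted matrix is unbiased. This includes each term of the Neumann series for its inverse.

**Correction.** If each matrix $U_j$ is chosen before batch $j$, then
$$\sum_jU_j\hat b_j=\Big(\sum_jU_j\hat P_j\Big)\mu+\sum_jU_j\hat\varepsilon_j,$$
and the last sum is a martingale. We choose the $U_j$ to drive $\sum_jU_j\hat P_j$ to the identity.

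> **Algorithm 1: Estimate$(n,L)$**
>
> 1. Pull each arm $z$ an independent number $K_z\sim\mathrm{Poisson}(n_z)$ of times. Set $\hat P_0=\sum_t\zeta_t\,e_{Z_t}^\top e_{X_t}/n_{Z_t}$. Set $\hat M=\hat P_0^{-1}$, or $\hat M=0$ if $\hat P_0$ is singular.
> 2. Set $Q_0=I$. For $j=1,\dots,L$: set $U_j=Q_{j-1}\hat M$, collect a fresh batch $(\hat P_j,\hat b_j)$ with allocation $n$, and set $Q_j=Q_{j-1}-U_j\hat P_j$.
> 3. If $\|Q_L\|_\infty\le1/2$, set $\hat\mu=\mathrm{Re}\big[(I-Q_L)^{-1}\sum_jU_j\hat b_j\big]$ and $\hat\omega=\max_x\sum_j\|e_xU_j\|_n$. Otherwise set $\hat\mu=0$ and $\hat\omega=\infty$.
> 4. **Output:** $\hat\mu,\hat M,\hat\omega$.

### 2.2 Confidence Intervals

Let $G=\hat P_0M-I$ be the relative error of the first stage. Its operator norm can be large, but its powers shrink any fixed vector.

**Lemma 1.** If $n_z\ge1$ for all $z$, then for every row $u$ and all integers $k,q\ge1$,
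$$\mathbb E\|uG^k\|_n^{2q}\le\big(2kq\,\omega(n)\big)^{2kq}\,\|u\|_n^{2q}.$$

**Theorem 2.** Let $L\ge6$ be an integer and $\omega_0=1/(250L)$. Suppose $\min_zn_z\ge3L$ and $\sum_zn_z\le2^L$. With probability at least $1-4m^2L^2e^{-L}$, Algorithm 1 pulls each arm $z$ at most $3Ln_z$ times and the following hold.

(a) If $\hat\omega\le\omega_0/4$, then $\omega(n)\le\omega_0$.

(b) If $\omega(n)\le\omega_0$, then $\hat\omega\le3\omega(n)$, and for all $x,y$,
$$|(\hat\mu_x-\hat\mu_y)-(\mu_x-\mu_y)|\le5\sqrt L\,\|\alpha^{xy}\|_n,\qquad \|\hat M_x-\hat M_y-\alpha^{xy}\|_n\le\tfrac19\|\alpha^{xy}\|_n.$$

Both results are proved in Appendix C. Part (a) certifies from the data that the instruments are strong enough. The last inequality in (b) lets us compute the next design from $\hat M$.

**Remark 1.** A uniform allocation satisfies $\omega(n)\le\omega_0$ once $n_z\ge(250La)^2$. When $a$ is bounded, this can be much smaller than the length $m$ of a row of $P$.

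## 3 Adaptive Experimental Design Algorithms

### 3.1 Warm-Up: Known Compliance Matrix

Suppose the arms in a set $S$ are within $\epsilon$ of the best and we wish to halve this uncertainty. A pull inside $S$ costs about $\epsilon$, and a pull outside $S$ may cost a constant. This suggests two design values, where $\lambda$ ranges over probability vectors and $S$ over nonempty subsets of $[m]$:
$$\rho=\min_\lambda D(\lambda)^2,\qquad \kappa=\max_{S}\ \min_\lambda\ \max_{x,y\in S}\ \sum_{z\notin S}\frac{(\alpha^{xy}_z)^2}{\lambda_z}.\tag{2}$$
Denote the minimizers by $\lambda^\circ$ and $\lambda^S$. Halving the uncertainty should cost about $\rho/\epsilon+\kappa/\epsilon^2$, whereas doing nothing costs $\epsilon T$.

For a fixed instance with a unique best treatment, the corresponding quantity is
$$c^*=\inf\Big\{\sum_z\Delta_zn_z\ :\ n\in(0,\infty)^m,\ \ \|\alpha^{x^*y}\|_n\le\Delta_y\ \text{ for all }y\ne x^*\Big\}.\tag{3}$$

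**Lower bounds.** The learner also observes the treatment taken, which might allow it to beat these designs. The next two theorems show that it cannot, even when it knows $P$.

**Theorem 3.** For every $P$, every $T$ and every algorithm, some instance with binary outcomes, compliance matrix $P$ and $p\ge\bar p/2$ has
$$R_T\ge c\min\{T,\ \sqrt{\rho T}+\kappa^{1/3}T^{2/3}\}.$$
If $P$ is singular, the bound is $cT$.

Call an instance *regular* if its outcomes are binary and $|\mathbb E[Y(x)\mid\chi]-\frac12|\le\frac1{100}$ for all $x$. This places no restriction on $P$ or on the ratios between gaps.

**Theorem 4.** Consider a consistent algorithm and a regular instance with $p>0$.

(a) If the best treatment is unique, then $\liminf_TR_T/\log T\ge c^*/5$.

(b) If there are exactly two best treatments $x,y$, and $\alpha^{xy}_z\ne0$ for some $z\notin\{x,y\}$, then $R_T/\log T\to\infty$.

The proofs are in Appendix B.

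### 3.2 Fully Unknown Compliance Matrix

We first double a uniform allocation until Theorem 2(a) certifies it. Each later phase solves a design problem using the previous phase's $\hat M$, as in [2]. Three changes adapt this scheme to regret.

1. Each arm has a price that bounds its gap up to a factor $4\bar\Delta$, and the design minimizes the total price.
2. Allocations only increase. The error of $\hat M$, measured in $\|\cdot\|_n$, then cannot grow when the design changes.
3. Before an experiment, the algorithm plays an active arm for a time proportional to the experiment's price. An experiment that is too costly for the horizon is therefore never started.

> **Algorithm 2: Eliminate$(L)$**
>
> **Initialize:** For $s=3L,6L,12L,\dots$, run Estimate$(s\mathbf 1,L)$ until $\hat\omega\le\omega_0/4$. Let $n^0=s\mathbf 1$, with outputs $\hat\mu^0,\hat M^0$. Set $S_0=[m]$, $g^0=\mathbf 1$ and $\tau_k=2^{-k}/(5\sqrt L)$.
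>
> **For** $k=1,\dots,L$:
> 1. Set $S_k=\{y\in S_{k-1}:\max_{x\in S_{k-1}}\hat\mu^{k-1}_x-\hat\mu^{k-1}_y\le2^{-(k-1)}\}$. If $|S_k|=1$, leave the loop.
> 2. Set $g^k_z=2^{-k}$ for $z\in S_k$, and $g^k_z=g^{k-1}_z$ otherwise.
> 3. Let $n^k$ minimize $\langle g^k,n\rangle$ over $n\ge n^{k-1}$, subject to $\|\hat M^{k-1}_x-\hat M^{k-1}_y\|_n\le\frac34\tau_k$ for all $x,y\in S_k$. Let $V_k$ be the minimum.
> 4. Pull an arm of $S_k$ for $\lceil2^kLV_k\rceil$ rounds.
> 5. Obtain $\hat\mu^k,\hat M^k$ from Estimate$(n^k,L)$.
>
> **Finally,** pull an arm of the last active set forever.

**Proposition 5.** For $L\ge6$ and $t\le2^L/m$, Algorithm 2 satisfies
$$R_t\le C\bar\Delta\big(\rho_0L^4+L\sqrt{\rho t}+\kappa^{1/3}(Lt)^{2/3}\big).$$
If the best treatment is unique, it also satisfies $R_t\le C\bar\Delta\big(\rho_0L^4+L^2(\rho/\Delta_{\min}+\kappa/\Delta_{\min}^2)\big)$.

To obtain the constant $c^*$, we first try a shortcut that again designs against an earlier estimate. It guesses the instance from a small sample, solves the plug-in version of (3), and tests the guess on fresh data. The test is valid however poor the guess is.

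> **Algorithm 3: Anytime design for instrument-armed bandits**
>
> Epoch $i=0,1,\dots$ lasts $H_i=m^{2^i}$ rounds and uses $L=L_i=\lceil\log_2(mH_i)\rceil+4$. It runs the following steps until its rounds are used up.
>
> 1. **Guess.** Collect a batch $(\tilde P,\tilde b)$ with allocation $\sqrt L\,\mathbf 1$. Let $\tilde x$ be the unique maximizer of $\tilde P^{-1}\tilde b$, and let $\tilde\Delta$ be the gaps of this vector. Set $\tilde\alpha^y=(e_{\tilde x}-e_y)\tilde P^{-1}$.
> 2. **Design.** Let $\tilde n$ minimize $\langle\tilde\Delta,n\rangle$ over $n\in[L^{-1/2},L]^m$, subject to $\|\tilde\alpha^y\|_n\le\tilde\Delta_y$ for all $y\ne\tilde x$.
> 3. **Verify.** Collect a batch $(\bar P,\bar b)$ with allocation $8L\tilde n$, and form
> $$\Theta=\{\theta\in\mathbb R^m:|\tilde\alpha^y(\bar b-\bar P\theta)|\le\tilde\Delta_y/2\ \text{ for all }y\ne\tilde x\}.$$
> If $\tilde x$ maximizes every $\theta\in\Theta$, pull $\tilde x$ for the rest of the epoch.
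> 4. If this test fails, or an earlier step is undefined or infeasible, run Eliminate$(L)$.

Each step needs only linear algebra and convex programming.

**Theorem 6.** For all $T\ge m$, Algorithm 3 satisfies
$$R_T\le C\bar\Delta\Big(\sqrt{\rho T}\,\log T+\kappa^{1/3}(T\log T)^{2/3}+\rho_0\log^4T\Big).$$
If the best treatment is unique, then also
$$R_T\le C\bar\Delta\Big(\Big(\frac\rho{\Delta_{\min}}+\frac\kappa{\Delta_{\min}^2}\Big)\log^2T+\rho_0\log^4T\Big)\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{R_T}{\log T}\le70\,c^*.$$

**Remark 2.** A constant allocation in (3) gives $c^*\le2\sum_x\Delta_x/(\sigma_{\min}(P)\Delta_{\min})^2$. For outcomes in $[0,1]$, the optimally tuned bounds of [1, Theorems 7 and 8] exceed even this crude estimate by a factor of order $m$.

**Corollary 7.** Let the outcomes lie in $[0,1]$ and let $T\ge m\ge3$. Up to a factor $C\log^4T$, the minimax compliers' regret is as follows. Algorithm 3 attains all three rates.

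| Class of instances | Minimax compliers' regret |
|---|---|
| A fixed invertible $P$, with $T\ge m\rho_0$ | $\bar p\,\big(\sqrt{\rho T}+\kappa^{1/3}T^{2/3}\big)$ |
| $\sigma_{\min}(P)\ge\sigma$, where $0<\sigma\le\frac12$ | $\min\{T,\ (m/\sigma^2)^{1/3}T^{2/3}\}$ |
| $\min_zP_{zz}\ge1-\nu$, where $0\le\nu<\frac12$ | $\min\big\{T,\ \frac{\sqrt{mT}}{1-2\nu}+m^{1/3}\big(\frac{\nu T}{1-2\nu}\big)^{2/3}\big\}$ |

Moreover, $\kappa=0$ if and only if the rows of $P-\gamma I$ are all equal for some $\gamma\ne0$.

A population of compliers and of units who ignore the offer entirely gives a matrix of this form. The proofs for this subsection are in Appendix D.

## 4 Conclusion

Compliers' regret can be minimized without knowing the gaps or the strength of the instruments. The logarithmic rate is governed by $c^*$ and the minimax rate by $\rho$ and $\kappa$. We have not optimized constants or logarithms, and the exact asymptotic constant remains open. For an individual matrix and $T<m\rho_0$, our burn-in term may exceed the lower bound. The last two rows of Corollary 7 have no such restriction.

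# Appendix

## A Related Works

The closest works are [1], which poses the problem, and [2], which supplies the design strategy. BRACE [3] explores uniformly, inverts the empirical compliance matrix once it is certified, and identifies the best treatment without tuning. Its regret guarantee concerns the value of the offer. Committing after such an identification routine is a natural route to some logarithmic bound on compliers' regret, but it does not give the constant (3) or the rates of Corollary 7. The papers [4, 5] also target the value of the offer, and in [6] compliance changes over time.

The exponents $1/2$, $2/3$ and $1$ are familiar from partial monitoring [7, 8], and $\kappa=0$ plays the role of local observability. There the observation maps are known, whereas here they must be learned. General theories of asymptotic optimality [9, 10] describe the best constant through an optimization over alternative models, under regularity conditions. Formula (3) is an explicit counterpart for the IAB, up to a universal factor.

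Elimination with optimal designs follows [12], and pricing arms by their gaps follows [13]. The guess, verify and recover structure is that of [11]. The set $\Theta$ is an Anderson–Rubin region [14]. The correction in Algorithm 1 is iterative refinement with fresh samples, as in sequential Monte Carlo [15], and is related to the predictable weights of [16]. Complex randomization was used to remove Gaussian measurement-error bias in [17]. The Poisson weights (1) serve that purpose when the noise law is unknown.

## B Proofs of the lower bounds

**Lemma 8.** For every allocation, $\max_zn_z^{-1/2}\le D(n)$ and $\omega(n)\le2D(n)$. Moreover, $\lambda^\circ$ is positive, $a\ge1$, $\kappa\le\rho$, and $a^2/4\le\rho\le4\rho_0$. For $x\ne y$, the row $\alpha^{xy}$ is nonzero and sums to zero.

*Proof.* Since $e_z=\sum_xP_{zx}M_x$, we have $a\ge1$. The same identity shows that $e_z-e_{z'}$ and $M_x-e_z$ are convex combinations of the rows $\alpha^{x'y'}$. This gives the first two inequalities, the positivity of $\lambda^\circ$, and $D(\lambda)\ge\omega(\lambda)/2\ge a/2$. The uniform design gives $\rho\le4\rho_0$, and $\kappa\le\rho$ follows from (2). The last claim holds because $M$ is invertible and $M\mathbf 1=\mathbf 1$. ∎

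The next lemma uses confounding to hide everything about a change $v$ in the means except $Pv$. It does not require $P$ to be invertible.

**Lemma 9.** Let $\mathcal I$ be a regular instance and $\|v\|_\infty\le1/20$. There is an instance $\mathcal I_v$ with binary outcomes, the same $P$, means $\mu+v$ and complier share at least $\bar p/2$, such that for any algorithm
$$\mathrm{KL}(\mathbb P_{\mathcal I}\,\|\,\mathbb P_{\mathcal I_v})\le5\sum_zN_z(Pv)_z^2 .$$
Here $\mathbb P$ is the law of the first $T$ rounds, and $N_z$ is the expected number of pulls of $z$ under $\mathcal I$.

*Proof.* Let $\beta_{zx}=\mathbb E[Y_t\mid Z_t=z,X_t=x]$ under $\mathcal I$, with $\beta_{zx}=\mu_x$ if $P_{zx}=0$. Put $\theta=\mu+v$ and $d_{zx}=\beta_{zx}+(Pv)_z-\theta_x$. Then $|d_{zx}|\le0.12<1/8$ and $\sum_xP_{zx}d_{zx}=0$.

Give each unit a hidden uniform sign $W$. The matrix $P^W_{zx}=P_{zx}(1+4Wd_{zx})$ is stochastic, and its diagonal is at least $\bar p/2$. Given $W$, let $\chi=\mathrm{id}$ with probability $\bar p/2$. Otherwise draw each $\chi(z)$ from row $z$ of $(P^W-\frac{\bar p}2I)/(1-\frac{\bar p}2)$. Given $(W,\chi)$, draw $Y(x)\sim\mathrm{Bernoulli}(\theta_x+W/4)$.

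This instance is homogeneous, with means $\theta$ and compliance matrix $P$. Also $\mathbb E[W\mid\chi(z)=x]=4d_{zx}$. So its mean outcome given $(z,x)$ is $\beta'_{zx}=\beta_{zx}+(Pv)_z\in[0.44,0.56]$. The claim follows from the chain rule and $\mathrm{kl}(\beta,\beta')\le(\beta-\beta')^2/(\beta'(1-\beta'))$. ∎

### B.1 Proof of Theorem 3

Let $r$ be the supremum of $R_T$ over the instances in the statement. For $S\subseteq[m]$, take a regular instance with matrix $P$, means $\mu=\frac12\mathbf 1+\frac1{100}\mathbf 1_S$, and outcomes independent of $\chi$. Let $N$ be its vector of expected pulls. This instance has the same $R_T$ as its version $\mathcal I_0$, so $\sum_{z\notin S}N_z\le100r$.

**A two-point bound.** Suppose $\|v\|_\infty\le1/20$ and $\sum_zN_z(Pv)_z^2\le1/49$. Let $x,y\in S$. For every arm $z$, its gaps under $\mathcal I_v$ and $\mathcal I_{-v}$ add up to at least
$$(\mu_x+v_x)+(\mu_y-v_y)-2\mu_z\ge v_x-v_y.$$
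So for one of the two signs, the cumulative gap is at least $T(v_x-v_y)/2$ with probability at least $1/2$ under the base instance. By Lemma 9 and Pinsker's inequality, this event has probability at least $1/4$ under the perturbed instance. Hence
$$r\ge T(v_x-v_y)/8.\tag{4}$$

If $P$ is singular, take $S=[m]$ and $v$ with $Pv=0$ and $\|v\|_\infty=1/20$. A convex combination of the entries of $v$ vanishes, so (4) gives $r\ge T/160$.

Now let $P$ be invertible. Let $n\ge N$ be positive and let $x\ne y$ lie in $S$. Define $v$ by $(Pv)_z=s\,\alpha^{xy}_z/(n_z\|\alpha^{xy}\|_n)$ for a scalar $s>0$. Then $\sum_zn_z(Pv)_z^2=s^2$ and $v_x-v_y=s\|\alpha^{xy}\|_n$. Cauchy–Schwarz gives $\|v\|_\infty\le s\,\omega(n)$. Thus
$$r\ge\frac T8\min\Big\{\frac17,\frac1{20\,\omega(n)}\Big\}\max_{x,y\in S}\|\alpha^{xy}\|_n.\tag{5}$$

**The first term.** Take $S=[m]$ and $n=N+(T/m)\mathbf 1$. Then $\sum_zn_z=2T$, so $D(n)^2\ge\rho/(2T)$. Lemma 8 and (5) give $r\ge\min\{T,\sqrt{\rho T}\}/320$. This proves the theorem if $T\le\rho$ or $\kappa=0$.

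**The second term.** Otherwise $\rho\le\sqrt{\rho T}\le320r$. Take $S$ attaining $\kappa$, with its vector $N$, and set $n=N+\rho\lambda^\circ$. Then $D(n)\le1$, so $\omega(n)\le2$. Also $\sum_{z\notin S}n_z\le420r$, so $\max_{x,y\in S}\|\alpha^{xy}\|_n^2\ge\kappa/(420r)$. Now (5) gives $r\ge(T/320)\sqrt{\kappa/(420r)}$, that is, $r\ge c\,\kappa^{1/3}T^{2/3}$. ∎

### B.2 Proof of Theorem 4

For any event $A$, data processing gives
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(A)\log\frac1{\mathbb P'(A)}-\log2.\tag{6}$$
On an instance covered by Definition 1, a consistent algorithm pulls the best arm at most $T/2$ times with probability at most $T^{-1+o(1)}$.

**(a)** Assume the liminf is finite. Pass to a subsequence that attains it and along which $N_z/\log T\to n_z<\infty$ for each $z\ne x^*$. Let
$$\mathcal V=\{v:(Pv)_{x^*}=0\},\qquad |v|_\Delta=\max_{y\ne x^*}|v_y-v_{x^*}|/\Delta_y.$$

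Consider $v\in\mathcal V$ with $1<|v|_\Delta<1.2$. The gaps are at most $1/50$, so any two entries of $v$ differ by less than $1/20$. A convex combination of the entries vanishes, so $\|v\|_\infty\le1/20$. Under one of $\mathcal I_{\pm v}$, the arm $x^*$ is suboptimal.

Since $\mathcal V\oplus\mathbb R\mathbf 1=\mathbb R^m$, both $\mu\pm v$ have unique maximizers for a dense set of such $v$. For these $v$, apply (6) to the event that $x^*$ is pulled more than $T/2$ times. With Lemma 9, this gives $5\sum_{z\ne x^*}n_z(Pv)_z^2\ge1$. By continuity and scaling,
$$|v|_\Delta^2\le5\sum_{z\ne x^*}n_z(Pv)_z^2\qquad\text{for all }v\in\mathcal V.$$

Fix $\eta>0$ and $y\ne x^*$. Choose $v\in\mathcal V$ with $(Pv)_z=\alpha^{x^*y}_z/(n_z+\eta)$ for $z\ne x^*$. Then
$$v_{x^*}-v_y=s:=\sum_{z\ne x^*}\frac{(\alpha_z^{x^*y})^2}{n_z+\eta},$$
and the previous display gives $s^2/\Delta_y^2\le5s$. So $s\le5\Delta_y^2$.

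The allocation with entries $(5+\eta)(n_z+\eta)$ for $z\ne x^*$, and a large enough entry at $x^*$, is therefore feasible in (3). Letting $\eta\to0$ gives $c^*\le5\sum_{z\ne x^*}\Delta_zn_z=5\liminf_T R_T/\log T$.

**(b)** Let $v=Me_z^\top$, so that $v_x-v_y=\alpha^{xy}_z\ne0$. For small $\eta>0$, one of $\mathcal I_{\pm\eta v}$ has unique best treatment $x$ and the other has $y$. For each $T$, one of these two arms is pulled at most $T/2$ times with probability at least $1/2$ under $\mathcal I$.

Apply (6) with the alternative in which that arm is best. This gives $5\eta^2N_z\ge(\frac12-o(1))\log T$. Since $\Delta_z>0$ and $\eta$ can be arbitrarily small, the claim follows. ∎

## C Proofs of the confidence interval

In this appendix $\|\cdot\|=\|\cdot\|_n$ and $\omega=\omega(n)$.

### C.1 Proof of Lemma 1

We use the following identity [18, Theorem 1.1]. If $\Pi$ is a Poisson process with intensity $\Lambda$ and $F(\Pi)$ is square integrable, then
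$$\mathbb E F^2=(\mathbb EF)^2+\sum_{j\ge1}\frac1{j!}\int (T_jF)^2\,d\Lambda^j,\tag{7}$$
where
$$T_jF(\xi_1,\dots,\xi_j)=\sum_{A\subseteq[j]}(-1)^{j-|A|}\,\mathbb EF\Big(\Pi+\sum_{i\in A}\delta_{\xi_i}\Big).$$
Applied coordinatewise, it extends to $F$ with values in a finite-dimensional complex Hilbert space.

The triples $\xi=(Z_t,X_t,\zeta_t)$ from step 1 form a Poisson process $\Pi$. Its intensity $\Lambda$ is $n_zP_{zx}$ times the law of $\zeta$. For $\xi=(z,x,\zeta)$, let $J_\xi=\zeta e_z^\top M_x/n_z$. Then $G=\sum_{\xi\in\Pi}J_\xi-I$ and $\int J_\xi\,d\Lambda=PM=I$.

**Polynomials are unbiased.** For any complex-linear functional $\ell$, the exponential formula for Poisson processes and (1) give
$$\mathbb Ee^{\ell(G)}=\exp\int\big(e^{\ell(J_\xi)}-1-\ell(J_\xi)\big)\,d\Lambda=1.$$
The $J_\xi$ are bounded and $\Lambda$ is finite, so we may differentiate in $\ell$ under the expectation. Every nonconstant monomial in the entries of $G$ therefore has mean zero. Hence, for every polynomial $f$ in the matrix entries and every fixed matrix $B$,
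$$\mathbb Ef(G+B)=f(B).\tag{8}$$

**Expansion.** Let $s=kq$ and define the multilinear map
$$\Phi(B_1,\dots,B_s)=\bigotimes_{i=0}^{q-1}\big(uB_{ik+1}\cdots B_{ik+k}\big).$$
Take $F=\Phi(G,\dots,G)$, so that $\|F\|=\|uG^k\|^q$ in the tensor product norm. By (8) and inclusion–exclusion, $\mathbb EF=0$ and
$$T_jF=\sum_{\pi:[s]\to[j]\text{ onto}}\Phi\big(J_{\xi_{\pi(1)}},\dots,J_{\xi_{\pi(s)}}\big).$$

For any row $w$ we have $\|wJ_\xi\|^2\le4\omega^2|w_z|^2/n_z^2$. Since $n_z\ge1$, this gives both
$$\sup_\xi\|wJ_\xi\|^2\le4\omega^2\|w\|^2\qquad\text{and}\qquad\int\|wJ_\xi\|^2\,d\Lambda\le4\omega^2\|w\|^2.$$

Fix $\pi$ and remove the matrices in the order $l=s,s-1,\dots,1$. If $\pi(l)$ occurs at an earlier position, use the first bound. Otherwise $\xi_{\pi(l)}$ appears nowhere else in what remains, and we integrate it using the second bound. So each summand of $T_jF$ has $L^2(\Lambda^j)$ norm at most $(2\omega)^s\|u\|^q$.

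The total number of surjections, over all $j$, is at most $s^s$. By (7), $\mathbb E\|F\|^2\le(2s\omega)^{2s}\|u\|^{2q}$. ∎

### C.2 Proof of Theorem 2

Put $E_j=\hat P_j-P$. We use two tail bounds.

First, let $u$ be a row determined before batch $j$, and let $v$ be a fixed real vector with $\|v\|_\infty\le1$. The sub-Gaussian tail bound, applied to real and imaginary parts, shows that each of
$$|u\hat\varepsilon_j|\le\sqrt{2L}\,\|u\|,\qquad|uE_jv|\le\sqrt{2L}\,\|u\|\tag{9}$$
fails with probability at most $4e^{-L}$.

Second, consider independent centered vectors in a Hilbert space, with norms at most $b_t$. The norm of their sum exceeds $(2L\sum_tb_t^2)^{1/2}$ with probability at most $2e^{-L}$ [19, Theorem 3.5].

We also have $\mathbb P(K_z>2n_z)\le e^{-n_z/3}\le e^{-L}$. Assume from now on that $K_z\le2n_z$ for all $z$. Then arm $z$ is pulled at most $2n_z+L\lceil n_z\rceil\le3Ln_z$ times.

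**Part (a).** Choose $x$ with $\|M_x\|=\omega$, and define the nonrandom vector $v$ by $(Pv)_z=M_{xz}/(n_z\omega^2)$. By Cauchy–Schwarz, $|uPv|\le\|u\|/\omega$ for every row $u$. Taking $u=M_y$ gives $\|v\|_\infty\le1$, and $v_x=1$ by construction.

Multiply the identity $I=Q_L+\sum_jU_j(P+E_j)$ by $e_x$ on the left and by $v$ on the right. If $\hat\omega<\infty$, then (9) gives
$$1\le\tfrac12+\hat\omega\big(1/\omega+\sqrt{2L}\big).$$
If $\hat\omega\le\omega_0/4$, then $\hat\omega\sqrt{2L}\le1/4$. Hence $\omega\le4\hat\omega\le\omega_0$.

**Part (b).** Assume $\omega\le\omega_0$. Let $\mathcal W$ consist of the $m^2$ rows $e_x$ and $e_x-e_y$ with $x\ne y$. For $w\in\mathcal W$ write $\alpha=wM$.

*Step 1: the first stage.* For $1\le k\le L$, take $q=\lceil L/k\rceil$, so that $L\le kq\le2L$. Lemma 1 and Markov's inequality give
$$\mathbb P\big(\|uG^k\|>20^{-k}\|u\|\big)\le(80L\omega)^{2kq}\le e^{-2L}.$$
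Apply this to every $k\le L$ and every $u$ in $\{wM:w\in\mathcal W\}\cup\{e_1,\dots,e_m\}$.

The rows $e_z$ form an orthogonal basis for $\|\cdot\|$, and $m\le2^L$. So the map $u\mapsto uG^L$ has operator norm at most $\sqrt m\,20^{-L}\le10^{-L}$. Dividing $k$ by $L$ with remainder, we get $\|\alpha G^k\|\le10^{-k}\|\alpha\|$ for all $k\ge0$.

Thus $G$ has spectral radius below one, and $\hat M=M(I+G)^{-1}$. Let $B=I-P\hat M=G(I+G)^{-1}$. Summing the power series of $(I+G)^{-i-1}$ gives
$$\|w\hat M-\alpha\|\le\tfrac19\|\alpha\|,\qquad\|w\hat MB^i\|\le\tfrac{10}9\,9^{-i}\|\alpha\|\quad(i\ge0).\tag{10}$$
The first inequality is the last claim of (b).

*Step 2: the corrections shrink.* Set $U_{L+1}=Q_L\hat M$ and $u_j=wU_j$. Then $u_{j+1}=u_j(I-\hat P_j\hat M)=u_jB-u_jE_j\hat M$, and so
$$u_{j+1}=w\hat MB^j-\sum_{l=1}^ju_lE_l\hat MB^{j-l}.\tag{11}$$

Condition on the data before batch $l$. The vector $u_lE_l\hat MB^i$ is a sum, over that batch, of the independent centered vectors
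$$\frac{(u_l)_{Z_t}}{\lceil n_{Z_t}\rceil}\,(e_{X_t}-e_{Z_t}P)\hat MB^i.$$
By (10), $\|(e_x-e_zP)\hat MB^i\|\le\frac{20}9\,9^{-i}\omega$. The Hilbert space tail bound therefore gives, for $1\le l\le L$ and $0\le i<L$,
$$\|u_lE_l\hat MB^i\|\le\tfrac{20}9\sqrt{2L}\,\omega\,9^{-i}\|u_l\|\le\tfrac1{50}\,9^{-i}\|u_l\|.$$

We claim that $\|u_j\|\le2\cdot4^{-(j-1)}\|\alpha\|$ for $j\le L+1$. The case $j=1$ follows from (10). Inductively, (11) gives
$$\|u_{j+1}\|\le\Big(\frac{10}9+\frac8{50}\sum_{i\ge0}(4/9)^i\Big)4^{-j}\|\alpha\|\le2\cdot4^{-j}\|\alpha\|.$$
In particular, $\sum_j\|u_j\|\le\frac83\|\alpha\|$.

Each row of $\hat P_0$ has $\ell_1$ norm at most 4, and $wQ_L=u_{L+1}\hat P_0$. By Cauchy–Schwarz,
$$\|wQ_L\|_1\le4\cdot2^{L/2}\|u_{L+1}\|\le\|\alpha\|/8.$$
Taking $w=e_x$ shows that $\|Q_L\|_\infty\le1/2$ and $\hat\omega\le3\omega$.

*Step 3: the error.* Let $h=\sum_jU_j\hat\varepsilon_j$. By (9), $|wh|\le\frac83\sqrt{2L}\|\alpha\|\le4\sqrt L\|\alpha\|$. In particular $\|h\|_\infty\le1$. Since $\sum_jU_j\hat b_j=(I-Q_L)\mu+h$, we have
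$$\hat\mu-\mu=\mathrm{Re}\big[h+Q_L(I-Q_L)^{-1}h\big].$$
Therefore
$$|w(\hat\mu-\mu)|\le4\sqrt L\|\alpha\|+2\|wQ_L\|_1\|h\|_\infty\le5\sqrt L\|\alpha\|.$$

The total failure probability is at most
$$\big(m+4L+2m^2Le^{-L}+2m^2L^2+4m^2L\big)e^{-L}\le4m^2L^2e^{-L}.\qquad∎$$

## D Proofs of the regret bounds

### D.1 Proof of Proposition 5

Imagine running the algorithm indefinitely. At most $2L$ calls to Estimate have $\sum_zn_z\le2^L$, and no other call can finish within $t$ rounds. Apply Theorem 2 to each of these calls, conditionally on the past. The event that one of them fails contributes at most $8m^2L^3e^{-L}t\bar\Delta\le8\bar\Delta\rho_0L^3$ to the regret. From now on assume that none fails, and consider only steps reached within $t$ rounds.

**Step 1: burn-in.** We have $\omega(s\mathbf 1)=a/\sqrt s$. By Theorem 2(b), the doubling stops once $a/\sqrt s\le\omega_0/12$, so every $s$ tried is at most $Ca^2L^2$. A call with $ms\le2^L$ uses at most $3Lms$ rounds. Any other call is cut off after at most $t\le ms$ rounds. The burn-in therefore uses at most $C\rho_0L^3$ rounds.

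If it finishes, then $V_0:=\langle g^0,n^0\rangle\le C\rho_0L^2$, and $\omega(n^0)\le\omega_0$ by Theorem 2(a). Since allocations increase, $\omega(n^k)\le\omega_0$ in every phase. Also $2^kV_k\ge\sum_zn^k_z$, so the wait in step 4 ensures that each later call that starts has $\sum_zn^k_z\le t$.

**Step 2: accuracy.** We show by induction that
$$\|\alpha^{xy}\|_{n^k}\le\tau_k\qquad\text{for all }x,y\in S_k.\tag{12}$$
For $k=0$ this follows from $2\omega_0\le\tau_0$. Suppose it holds for $k-1$. For $n\ge n^{k-1}$ and $x,y\in S_k$, Theorem 2(b) gives
$$\|\hat M^{k-1}_x-\hat M^{k-1}_y-\alpha^{xy}\|_n\le\tau_{k-1}/9\le\tau_k/4.\tag{13}$$
Together with the constraint that defines $n^k$, this proves (12).

Consequently $\hat\mu^k$ estimates every difference within $S_k$ to accuracy $2^{-k}$. So no best arm is eliminated, and for $k\ge1$ the arms of $S_k$ have gaps at most $4\cdot2^{-k}$. It follows that $\Delta_z\le4\bar\Delta g^k_z$ for all $z$.

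**Step 3: the price of a design.** Consider
$$n_z=n^{k-1}_z+8\tau_k^{-2}\big(\rho\lambda^\circ_z\mathbf 1\{z\in S_k\}+\kappa\lambda^{S_k}_z\big).$$
For $x,y\in S_k$, the coordinates inside and outside $S_k$ each contribute at most $\tau_k^2/8$ to $\|\alpha^{xy}\|_n^2$. So $\|\alpha^{xy}\|_n\le\tau_k/2$, and $n$ is feasible by (13).

Since $g^k\le g^{k-1}\le\mathbf 1$, we obtain $V_k\le V_{k-1}+200L(\rho2^k+\kappa4^k)$. Therefore
$$V_k\le C\rho_0L^2+400L(\rho2^k+\kappa4^k).\tag{14}$$

**Step 4: regret.** The wait in phase $k$ costs at most $8\min\{2^{-k}t,LV_k\}$. The call that follows costs at most $12\bar\Delta LV_k$, and it starts only if $LV_k\le2^{-k}t$. After the loop the regret is at most $4\cdot2^{-L}t\le4$.

By (14), the phases together cost at most
$$C\bar\Delta\sum_{k\le L}\Big(\rho_0L^3+\min\{2^{-k}t,L^2\rho2^k\}+\min\{2^{-k}t,L^2\kappa4^k\}\Big).$$
Each minimum decays geometrically on both sides of its crossing point. The last two sums are thus at most $CL\sqrt{\rho t}$ and $C\kappa^{1/3}(Lt)^{2/3}$, which proves the first bound.

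If the best treatment is unique, phase $k$ pulls arms only when $|S_k|\ge2$. This forces $2^k\le4/\Delta_{\min}$. Summing over these $k$ proves the second bound. ∎

### D.2 Proof of Theorem 6

**Part 1: finite-time bounds.** In one epoch, the batches of steps 1 and 3 use at most $CmL^2$ rounds. Given the guess, $\tilde\alpha^y(\bar b-\bar P\mu)$ is sub-Gaussian with variance proxy at most $\tilde\Delta_y^2/(8L)$. Hence $\mu\in\Theta$ with probability at least $1-2me^{-L}$.

A wrong commitment requires $\mu\notin\Theta$, so its expected cost is at most $2me^{-L}H_i\bar\Delta\le2\bar\Delta$. Step 4 uses fresh data and is covered by Proposition 5.

The last epoch started by time $T\ge m$ has $H_i\le T^2$. Also $L_i$ is within a constant factor of $2^i\log m$. The epoch bounds therefore sum geometrically, with largest $L_i\le C\log T$. This proves both finite-time bounds.

**Part 2: the asymptotic constant.** In this part, $O(\cdot)$ may depend on the instance. By Lemma 8, each $\alpha^{x^*y}$ has a nonzero entry outside $x^*$, so $c^*>0$. Fix $n^\circ$ feasible in (3) with $\langle\Delta,n^\circ\rangle\le1.1c^*$.

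Suppose that $(\tilde P,\tilde b)$ and $(\bar P,\bar b)$ lie in a small fixed neighbourhood of $(P,P\mu)$, and that $L$ is large. By continuity, $\tilde x=x^*$, each $\tilde\Delta_y$ is within a factor $1.1$ of $\Delta_y$, and $1.1n^\circ$ is feasible in step 2. Hence
$$\langle\Delta,\tilde n\rangle\le1.1^4c^*\le1.5c^*.$$

We next check that the test passes. Given $\eta>0$, shrink the neighbourhood so that, for all $y\ne x^*$,
$$\|\tilde\alpha^y\bar P-(e_{x^*}-e_y)\|_1\le\eta,\qquad|\tilde\alpha^y(\bar b-\bar P\mu)|\le\eta.$$
The row in the first inequality sums to zero, because $\tilde P$ and $\bar P$ are stochastic. For $\theta\in\Theta$ and $d=\theta-\mu$, it follows that
$$|d_{x^*}-d_y|\le0.55\,\Delta_y+\eta+\eta\max_{y'}|d_{x^*}-d_{y'}|.$$
The maximum on the right is thus at most $(0.55\bar\Delta+\eta)/(1-\eta)$. For small enough $\eta$, we get $|d_{x^*}-d_y|<\Delta_y$ for every $y\ne x^*$. So $x^*$ maximizes $\theta$, and the algorithm commits to $x^*$. In this case the epoch costs at most $12c^*L+O(\sqrt L)$.

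Both batches pull every arm at least $\sqrt L$ times. So the probability that one of them falls outside the neighbourhood is $O(e^{-c'\sqrt L})$, for some instance-dependent $c'>0$. On that event, the two batches and step 4 have conditional expected regret $O(L^4)$ by Proposition 5. Wrong commitments were bounded in Part 1. The expected regret of the epoch is therefore at most $12c^*L+O(\sqrt L)$.

Finally, the epochs started by time $T$ satisfy $\sum_iL_i\le4\log_2T+O(\log\log T)$, and $48/\log2<70$. ∎

### D.3 Proof of Corollary 7

Here $\bar\Delta=1$ and $R_T\le T$.

**Fixed $P$.** If $T\ge m\rho_0$, Lemma 8 gives $\rho_0\le2\sqrt{\rho T}$ and $\kappa\le\rho\le2T$. The first row follows from Theorems 3 and 6, together with $p\le\bar p$.

**Upper bounds for the classes.** Since $\rho\le4\rho_0$ and $\min\{T,\rho_0\}\le\sqrt{\rho_0T}$, Theorem 6 gives
$$R_T\le C\log^4T\cdot\min\{T,\ a\sqrt{mT}+\kappa^{1/3}T^{2/3}\}.$$

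If $\sigma_{\min}(P)\ge\sigma$, then $a\le1/\sigma$ and $\kappa\le4m/\sigma^2$. For $T\ge m/\sigma^2$, both terms are $O((m/\sigma^2)^{1/3}T^{2/3})$. For smaller $T$ the claimed rate is $T$.

If $\min_zP_{zz}\ge1-\nu$, then $\|I-P\|_\infty\le2\nu$, so $\|M-I\|_\infty\le b:=2\nu/(1-2\nu)$. Hence $a\le1/(1-2\nu)$, and the uniform design gives $\kappa\le4mb^2$.

**Lower bounds for the classes.** Split the arms into $\lfloor m/2\rfloor\ge m/3$ pairs, and let any leftover arm have full compliance. On each pair let
$$P=\begin{pmatrix}1-\nu&\nu\\\nu&1-\nu\end{pmatrix},\qquad M=\frac1{1-2\nu}\begin{pmatrix}1-\nu&-\nu\\-\nu&1-\nu\end{pmatrix}.$$
Then $\bar p\ge1/2$ and $\sigma_{\min}(P)=1-2\nu$.

Let $S$ omit exactly the second arm of each pair. For any $\lambda$, some $z\notin S$ has $\lambda_z\le3/m$. Let $x$ be its partner and let $y\in S\setminus\{x\}$, which exists because $m\ge3$. The entries $\alpha^{xy}_z$ and $\alpha^{zy}_z$ give
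$$\kappa\ge\frac m3\Big(\frac\nu{1-2\nu}\Big)^2,\qquad\rho\ge\frac m{12(1-2\nu)^2}.$$
Theorem 3 now yields the third row. Taking $\nu=(1-\sigma)/2\ge1/4$ yields the second.

**When $\kappa=0$.** By (2), $\kappa=0$ exactly when every $\alpha^{xy}$ is supported on $\{x,y\}$. By Lemma 8, this means that $\alpha^{xy}$ is a nonzero multiple of $e_x-e_y$. Equivalently, $(e_x-e_y)P=\gamma_{xy}(e_x-e_y)$ with $\gamma_{xy}\ne0$.

Summing these equations around a triangle of arms shows that all the $\gamma_{xy}$ equal one number $\gamma$. The equations then say that the rows of $P-\gamma I$ coincide. The converse is immediate. ∎
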